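# THE CHOICE OF INNER PRODUCT IN THE ITERATIVE EVALUATION OF UNBOUNDED OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Groetsch's iteration for evaluating a closed unbounded operator $L$ depends on the inner product of the target space. For $L$ with closed range we determine all the families of source sets that an equivalent inner product can produce. They are the interpolation scales over the data space whose member of index one is $\mathcal D(L)$ and whose members all contain $N(L)$. The main step is to show that every interpolation scale of Hilbert spaces indexed by $[0,\infty)$ is generated by one self-adjoint operator, which answers a question of Hartmann, Lesch and Vertman. If the scale agrees with the original source sets at some index greater than one, the change of inner product can be made arbitrarily small. If in addition $L^\dagger$ is compact, a compact change gives every order of convergence below the optimal one. For a scale containing the original source sets, no compact change gives the optimal order beyond an index at which the inclusion is strict.

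*2020 Mathematics Subject Classification.* Primary 47A52, 46B70; Secondary 65J20.

*Key words and phrases.* Unbounded operator, stabilized evaluation, source condition, Hilbert scale, equivalent inner product.

## 1. Introduction

To solve a linear equation $Ky=x$ in Hilbert space is to evaluate the Moore–Penrose inverse $L=K^\dagger$ at $x$. When $L$ is unbounded and $x$ is known only to within an error $\delta$, the evaluation has to be stabilized. Groetsch [6] does this by an iteration built on the single operator $(I+L^*L)^{-1}$, and obtains orders of convergence approaching $O(\delta)$ when $x$ lies in the range of high powers of that operator. These ranges, the *source sets*, can be much smaller than the smoothness classes natural to the problem. In the example of [6], differentiation on $[0,1]$, they involve boundary conditions. Even for $x(t)=t$ there are data for which no iterate has an error of smaller order than $\delta^{1/3}$.

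The evaluation problem is unaffected if the target space of $L$ is given an equivalent inner product. The method is affected, because the adjoint changes, and the source sets change with it. This note asks which families of smoothness classes can be turned into the source sets in this way, and how far the inner product must be moved.

For $L$ with closed range we show that the evident necessary conditions on the family are also sufficient (Theorem 4.1). One inner product then makes the iteration, with its original stopping rule, order optimal on all the classes at once. An arbitrarily small change is enough if the family agrees with the original source sets slightly beyond $\mathcal D(L)$. Compact changes form the borderline. Under the same proviso, and for compact $K$, they give every exponent below the optimal one (Theorem 5.1). For a family that contains the original source sets, they fail to give the optimal exponent beyond any index at which the family is strictly larger (Theorem 5.2).

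The positive results rest on a theorem in which $L$ plays no part: every interpolation scale of Hilbert spaces consists of the domains of the powers of one self-adjoint operator (Theorem 3.1).

## 2. A weighted iterative method

Throughout, $L:\mathcal D(L)\subseteq H_1\to H_2$ is a closed, densely defined, unbounded operator between complex Hilbert spaces, and **the range of $L$ is closed**. The last assumption says that $L=K^\dagger$ for a bounded operator $K$. (For any closed $L$ it is satisfied by $x\mapsto(x,Lx)\in H_1\oplus H_2$.) The letter $c$ denotes positive constants. Inclusions between our spaces are continuous by the closed graph theorem, and equality of spaces means equality with equivalent norms.

A *weight* is a bounded positive operator $W$ on $H_2$ with bounded inverse. The equivalent inner products on $H_2$ are the forms $\langle W\cdot,\cdot\rangle$, and the adjoint of $L$ for such a form is $L^*W$. Put
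$$
\widetilde L_W=(I+L^*WL)^{-1},\qquad A_W=\widetilde L_W^{-1/2},
$$
so that
$$
\|A_Wz\|^2=\|z\|^2+\|W^{1/2}Lz\|^2,\qquad z\in\mathcal D(L). \tag{1}
$$

Fix $\tau>1$ and numbers $\beta_j\in(0,1]$ with $\sigma(n)=\beta_1+\dots+\beta_n\to\infty$. Given $x^\delta\in H_1$ with $\|x-x^\delta\|\le\delta$, the method of [6] in the new inner product approximates $Lx$ by $Lx_n^\delta$, where
$$
x_0^\delta=0,\qquad x_n^\delta=x_{n-1}^\delta+\beta_n\widetilde L_W(x^\delta-x_{n-1}^\delta). \tag{2}
$$
It stops at the first index $n=n(\delta)\ge0$ for which
$$
\|x^\delta-x_n^\delta\|<\tau\delta. \tag{3}
$$
Its source sets are
$$
X_s(W)=R(\widetilde L_W^{s/2})=\mathcal D(A_W^s),\qquad s\ge0.
$$
The source condition of order $\nu$ in [6] is $x\in X_{2\nu+1}(I)$.

The following estimate is sharper than the *a posteriori* estimate stated in [6], but it is the standard result for the discrepancy principle (see [5], Chapters 4 and 6). We include the short proof.

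**Theorem 2.1.** *Let $s>1$, $x\in X_s(W)$ and $\rho=\|A_W^sx\|$. Then*
$$
\|Lx-Lx^\delta_{n(\delta)}\|\le c\,\rho^{1/s}\delta^{1-1/s},
$$
*where $c$ depends only on $s$, $\tau$ and $\|W^{-1}\|$.*

*Proof.* Let $r_n(t)=\prod_{j\le n}(1-\beta_jt)$, and let $x_n$ be the iterates for the exact data. Then $x-x_n=r_n(\widetilde L_W)x$ and $x^\delta-x_n^\delta=r_n(\widetilde L_W)x^\delta$. On $[0,1]$,
$$
0\le r_n(t)\le e^{-\sigma(n)t},\qquad (1-r_n(t))^2\le\sigma(n)t.
$$
Since $\widetilde L_W$ is injective, $n(\delta)$ is finite. The second inequality gives $\|A_W(x_n-x_n^\delta)\|\le\delta\sqrt{\sigma(n)}$.

Now let $n=n(\delta)$. We have $\|x-x_n\|\le(\tau+1)\delta$ and $\|A_W^s(x-x_n)\|\le\rho$, so the moment inequality gives
$$
\|A_W(x-x_n)\|\le\rho^{1/s}((\tau+1)\delta)^{1-1/s}.
$$
If $n\ge1$, then (3) fails at $n-1$, and
$$
(\tau-1)\delta\le\|x-x_{n-1}\|\le\rho\sup_{0\le t\le1}t^{s/2}e^{-(\sigma(n)-1)t}\le c\rho\,\sigma(n)^{-s/2}.
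$$
Thus $\delta\sqrt{\sigma(n)}\le c\rho^{1/s}\delta^{1-1/s}$, which is also true if $n=0$. The result follows from (1). $\square$

To describe the possible families $\{X_s(W)\}$ we recall some facts about a Hilbert space $H$. An operator in $H$ is *positive definite* if it is self-adjoint with a positive lower bound. For two such operators, Douglas's lemma [4] states that
$$
\mathcal D(B)\subseteq\mathcal D(A)\ \text{ and }\ \|Ax\|\le a\|Bx\|\ \text{ on }\mathcal D(B)
\quad\Longleftrightarrow\quad B^{-2}\le a^2A^{-2}. \tag{4}
$$
Heinz's inequality [9] states that if these conditions hold for $A,B,a$, then they hold for $A^\theta,B^\theta,a^\theta$ whenever $0\le\theta\le1$.

A Hilbert space $E$ that is densely and continuously embedded in $H$ is the domain of a positive definite operator $\Lambda$. The space $[H,E]_\theta=\mathcal D(\Lambda^\theta)$ does not depend on the choice of $\Lambda$. It coincides with the complex interpolation space and with the real interpolation space of exponent $2$ (see [12], Chapter 1, and [2]).

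We call a family $\{E_s\}_{s\ge0}$ of Hilbert spaces, densely and continuously embedded in $E_0=H$, an *interpolation scale* over $H$ if
$$
E_s=[E_0,E_t]_{s/t},\qquad 0<s<t.
$$
A positive definite operator $B$ *generates* the scale if $\mathcal D(B^s)=E_s$ for all $s\ge0$.

For each finite $N$ it is classical that one operator serves for $0\le s\le N$: any $B$ with $\mathcal D(B^N)=E_N$ will do (see [11], [12], [1]). This operator depends on $N$. Hartmann, Lesch and Vertman ([8], Remark 3.4) ask whether one operator can serve for all $s$; their scales are interpolation scales in the present sense. Neubauer [14] proved that the usual Sobolev spaces $H^s(\Omega)$, $s\in\mathbb R$, on a bounded open set do not form a Hilbert scale. This does not conflict with what follows, where $s\ge0$ and norms matter only up to equivalence.

In regularization theory, the later treatments [7] and [10] of unbounded operators work with the given inner products. Natterer's method [13] uses a different, in general inequivalent, norm taken from a Hilbert scale that is given in advance. Here the norm must remain equivalent, and the generator has to be constructed.

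## 3. A generator for every scale

Let $B$ be positive definite in $H$. Let $Q_0$ be its spectral projection for $(0,e)$, and $Q_j$ its spectral projection for $[e^j,e^{j+1})$, $j\ge1$. For each $s\geq 0$,
$$
\|B^sx\|^2\asymp\sum_{j\ge0}e^{2sj}\|Q_jx\|^2. \tag{5}
$$
A bounded operator $Z$ is *banded*, with width $b$, if $Q_jZQ_k=0$ whenever $|j-k|>b$. The banded operators form a self-adjoint algebra with identity, and by (5) each of them is bounded on every space $\mathcal D(B^s)$.

We shall pass from an operator that serves up to one order to an operator that serves up to a higher order, while hardly changing the norms already obtained. Approximation by banded operators is a familiar device, and the passage to the limit follows the pattern of Mittag-Leffler's theorem. We approximate a logarithm, so that invertibility is retained on all the spaces $\mathcal D(B^s)$.

**Lemma 3.1.** *Let $A$ be positive definite, with $\mathcal D(A^r)=\mathcal D(B^r)$, and let $0<m<r$. Then*
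$$
V=(A^mB^{-m})^*(A^mB^{-m})
$$
*is bounded and positive definite, and $\log V$ is a norm limit of self-adjoint banded operators.*

*Proof.* By Heinz's inequality, $\mathcal D(A^s)=\mathcal D(B^s)$ for $0\le s\le r$. In particular $A^mB^{-m}$ is bounded and invertible. Put $\eta=\min(m,r-m)$. If $u\in R(Q_j)$ and $v\in R(Q_k)$ with $j\ge k$, then
$$
|\langle Vu,v\rangle|=|\langle A^{m-\eta}B^{-m}u,\,A^{m+\eta}B^{-m}v\rangle|\le c\,\|B^{-\eta}u\|\,\|B^\eta v\|.
$$
Since $V$ is self-adjoint, it follows that
$$
\|Q_jVQ_k\|\le c\,e^{-\eta|j-k|},\qquad j,k\ge0. \tag{6}
$$
The diagonal $\sum_kQ_{k+d}VQ_k$ therefore has norm at most $ce^{-\eta|d|}$, and $V$ is the norm convergent sum of its diagonals. Thus $V$ belongs to the closure of the algebra of banded operators. So does $\log V$, which is a norm limit of polynomials in $V$. The approximants may be replaced by their self-adjoint parts. $\square$

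**Lemma 3.2.** *Let $Z$ be bounded and self-adjoint, let $m>0$, and define a positive definite operator $C$ by*
$$
C^{-2m}=B^{-m}e^{-Z}B^{-m}. \tag{7}
$$
*Then $\mathcal D(C^m)=\mathcal D(B^m)$ and $\|C^mx\|^2=\langle e^ZB^mx,B^mx\rangle$. If $Z$ is banded, then $\mathcal D(C^s)=\mathcal D(B^s)$ for all $s\ge0$.*

*Proof.* The operator $F=B^{-m}e^{-Z/2}$ is injective with dense range, and $FF^*=C^{-2m}$. Its polar decomposition is $F=C^{-m}U$ with $U$ unitary. Hence $C^m=Ue^{Z/2}B^m$, which proves the first assertion.

If $Z$ is banded, the power series for $e^{Z}$ and $e^{-Z}$ converge in the operator norm of each $\mathcal D(B^s)$. So $e^{-Z}$ is an automorphism of each of these spaces, and $C^{-2m}$ maps $\mathcal D(B^s)$ onto $\mathcal D(B^{s+2m})$. By induction, $\mathcal D(C^{2mn})=\mathcal D(B^{2mn})$ for $n=1,2,\dots$. Heinz's inequality gives the remaining exponents. $\square$

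**Theorem 3.1.** *Every interpolation scale $\{E_s\}_{s\ge0}$ has a generator. More precisely, let $A$ be positive definite with $\mathcal D(A^r)=E_r$ for some $r>1$, and let $\varepsilon>0$. Then the scale has a generator $C$ such that*
$$
e^{-\varepsilon}\|Ax\|\le\|Cx\|\le e^{\varepsilon}\|Ax\|,\qquad x\in E_1. \tag{8}
$$

*Proof.* An operator with $\mathcal D(A^2)=E_2$ always exists, so it suffices to prove the second assertion. By interpolation we may assume $r\le2$. Put $\varepsilon_m=2^{-m}\varepsilon$, $r_1=r$, and $r_m=m+1$ for $m\ge2$.

Starting from $A_1=A$, we construct positive definite operators $A_m$ such that $\mathcal D(A_m^{r_m})=E_{r_m}$ and
$$
e^{-2\varepsilon_m}A_m^{-2k}\le A_{m+1}^{-2k}\le e^{2\varepsilon_m}A_m^{-2k},\qquad k=1,\dots,m. \tag{9}
$$
Suppose that $A_m$ has been found. Choose a positive definite $B$ with $\mathcal D(B^{m+2})=E_{m+2}$. Then $\mathcal D(B^{r_m})=E_{r_m}=\mathcal D(A_m^{r_m})$ and $r_m>m$, so Lemma 3.1 applies to $V=(A_m^mB^{-m})^*(A_m^mB^{-m})$. Take a self-adjoint banded $Z$ so close to $\log V$ that
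$$
e^{-2\varepsilon_m}V\le e^Z\le e^{2\varepsilon_m}V,
$$
and let $A_{m+1}$ be the operator defined by (7). By Lemma 3.2, $\mathcal D(A_{m+1}^{m+2})=E_{m+2}$ and
$$
e^{-\varepsilon_m}\|A_m^mx\|\le\|A_{m+1}^mx\|\le e^{\varepsilon_m}\|A_m^mx\|,\qquad x\in E_m.
$$
Heinz's inequality and (4) now give (9).

The case $k=1$ of (9) shows that
$$
\|A_{m+1}^{-2}-A_m^{-2}\|\le(e^{2\varepsilon_m}-1)\,e^{2\varepsilon}\|A^{-2}\|.
$$
Hence $A_m^{-2}$ converges in norm to a positive operator $T$, and $A_m^{-2k}\to T^k$ for each $k$. Fixing $k$ and applying (9) for $m=k,k+1,\dots$, we obtain
$$
e^{-2\varepsilon}A_k^{-2k}\le T^k\le e^{2\varepsilon}A_k^{-2k},\qquad k=1,2,\dots.
$$
In particular $T$ is injective. Put $C=T^{-1/2}$. By (4), $\mathcal D(C^k)=\mathcal D(A_k^k)=E_k$ for every $k$, and (8) holds. By interpolation, $\mathcal D(C^s)=E_s$ for all $s\ge0$. $\square$

## 4. Choice of the inner product

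In this section and the next, $H=N(L)^\perp$. Since $L$ has closed range, each weight $W$ determines a positive definite operator $G_W$ in $H$, with domain $\mathcal D(L)\cap H$, such that
$$
\|G_Wx\|^2=\langle WLx,Lx\rangle.
$$
We have $L^*WL=0\oplus G_W^2$, and therefore
$$
X_s(W)=N(L)\oplus\mathcal D(G_W^s). \tag{10}
$$

**Lemma 4.1.** *Let $W_0$ be a weight and $G=G_{W_0}$. Let $C$ be positive definite in $H$ with $\mathcal D(C)=\mathcal D(G)$, and put $M=(CG^{-1})^*(CG^{-1})$. There is a weight $W$ with $G_W=C$ and*
$$
\|W-W_0\|\le\|W_0\|\,\|M-I\|.
$$
*If $M-I$ is compact, so is $W-W_0$.*

*Proof.* The operator $J=W_0^{1/2}LG^{-1}$ is an isometry of $H$ into $H_2$. Put
$$
W=W_0^{1/2}\bigl(I+J(M-I)J^*\bigr)W_0^{1/2}.
$$
The middle factor is unitarily equivalent to $M$ on $R(J)$ and is the identity on $R(J)^\perp$, so $W$ is a weight. For $x\in\mathcal D(G)$ we have $W_0^{1/2}Lx=JGx$, whence
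$$
\langle WLx,Lx\rangle=\langle MGx,Gx\rangle=\|Cx\|^2.
$$
Thus $G_W=C$. The other assertions are read off from the formula for $W$. $\square$

Call $\{E_s\}_{s\ge0}$ *admissible* if it is an interpolation scale over $H_1$ with $E_1=\mathcal D(L)$ and $N(L)\subseteq E_s$ for all $s$.

**Theorem 4.1.** *Let $\{E_s\}_{s\ge0}$ be Hilbert spaces continuously embedded in $H_1$. There is a weight $W$ such that*
$$
X_s(W)=E_s\quad\text{for all }s\ge0 \tag{11}
$$
*if and only if $\{E_s\}$ is admissible. In that case, every weight $W_0$ for which $X_r(W_0)=E_r$ for some $r>1$ is a norm limit of weights satisfying (11).*

*Proof.* Necessity follows from $X_s(W)=\mathcal D(A_W^s)$, (1) and (10).

Suppose that $\{E_s\}$ is admissible. The inclusion of $N(L)$, with the norm of $H_1$, in $E_s$ is continuous. Hence the orthogonal projections onto $N(L)$ and $H$ are bounded on every $E_s$, and
$$
E_s=N(L)\oplus E_s',\qquad E_s'=E_s\cap H.
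$$
Interpolating the projection onto $H$ and the inclusion of $H$, we see that $\{E_s'\}$ is an interpolation scale over $H$. By Theorem 3.1 it has a generator $C$, and $\mathcal D(C)=\mathcal D(L)\cap H$. Lemma 4.1 provides a weight with $G_W=C$, and (10) gives (11).

If $X_r(W_0)=E_r$, then $\mathcal D(G_{W_0}^r)=E_r'$, so we may require (8) with $A=G_{W_0}$. Then $\|M-I\|\le e^{2\varepsilon}-1$ in Lemma 4.1, and $\varepsilon$ is arbitrary. $\square$

Thus the infimum of $\|W-I\|$ over the weights that match all the classes equals the infimum over those that match a single class $E_r$ with $r>1$.

This infimum need not be zero. Let $H_1=H_2$ have the orthonormal basis $\{u_n,v_n\}_{n\geq1}$, and define
$$
Bu_n=nu_n,\quad Bv_n=n^2v_n,\qquad Vu_n=u_n+\tfrac12v_n,\quad Vv_n=v_n+\tfrac12u_n.
$$
The scale $E_s=\mathcal D(B^s)$ is admissible for $L=V^{1/2}B$. If $W$ satisfies (11), then (6) with $A=G_W$ and $m=1$ shows that $\langle V^{1/2}WV^{1/2}u_n,v_n\rangle\to0$. The vectors $V^{1/2}u_n$ and $V^{1/2}v_n$ have norm $1$ and inner product $\frac12$. Hence $\|W-I\|\ge\frac12$.

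**Theorem 4.2.** *Let $\{E_s\}$ be admissible and let $W$ satisfy (11). For every $s>1$ the method (2), (3) gives*
$$
\|Lx-Lx_{n(\delta)}^\delta\|\le c_s\,\|x\|_{E_s}^{1/s}\,\delta^{1-1/s},\qquad x\in E_s.
$$
*No method has an error that is $o(\delta^{1-1/s})$ uniformly on the unit ball of $E_s$.*

*Proof.* The estimate is Theorem 2.1. Since $A_W$ is unbounded, there are arbitrarily large $\lambda$ for which its spectral subspace for $[\lambda,2\lambda]$ contains a vector $x$ with $\|x\|_{E_s}=1$. Put $\delta=\|x\|\asymp\lambda^{-s}$. The data vector $0$ is compatible with both $x$ and $-x$. For one of them, any method has an error of at least $\|Lx\|\ge c\lambda\delta\ge c\,\delta^{1-1/s}$. $\square$

## 5. Compact changes

We now ask whether $W-I$ can be compact as well as small. It can, if one is content with orders arbitrarily close to the optimal order.

**Theorem 5.1.** *Suppose that $K=L^\dagger$ is compact, that $\{E_s\}$ is admissible, and that $E_r=X_r(I)$ for some $r>1$. For every $\varepsilon>0$ there is a weight $W$ such that $W-I$ is compact, $\|W-I\|<\varepsilon$, and*
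$$
E_s\subseteq X_t(W)\quad\text{whenever }0\le t<s. \tag{12}
$$
*For every $s>1$ and every $\mu<1-1/s$, the error of the method (2), (3) is then $O(\delta^\mu)$ uniformly on the unit ball of $E_s$.*

*Proof.* Let $G=G_I$, and let $B$ generate the scale $\{E_s\cap H\}$. The operator $G^{-1}=K(LG^{-1})$ is compact and $\mathcal D(B)=\mathcal D(G)$. Hence $B^{-1}$ is compact, and the projections $Q_j$ of $B$ have finite rank.

Put $V=(GB^{-1})^*(GB^{-1})$. Given $\eta>0$, Lemma 3.1 allows us to write
$$
\log V=\sum_{i\ge0}Y_i,\qquad \sum_{i\ge1}\|Y_i\|<\eta,
$$
where $Y_i$ is self-adjoint and banded, with width $b_i$. Let $\Pi_i$ be the sum of the $Q_j$ with $j\ge\exp(b_i^2)$, and set
$$
Z=Y_0+\sum_{i\ge1}\Pi_iY_i\Pi_i.
$$
Each $Y_i-\Pi_iY_i\Pi_i$ has finite rank. So $Z-\log V$ is compact, with norm at most $2\eta$.

Define $C$ by (7) with $m=1$, and let $W$ be given by Lemma 4.1 with $W_0=I$. By Lemma 3.2,
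$$
M-I=(BG^{-1})^*(e^Z-V)(BG^{-1}).
$$
Thus $W-I$ is compact, and its norm is less than $\varepsilon$ if $\eta$ is small.

We claim that
$$
e^Z\,\mathcal D(B^s)\subseteq\mathcal D(B^t),\qquad 0\le t<s. \tag{13}
$$
By construction, $Q_lZQ_k=0$ unless $|l-k|\le b(k)$, where $b(k)=b_0+\sqrt{\log(k+2)}$. Let $k<j$, and expand $Q_jZ^nQ_k$ as a sum over sequences of indices leading from $k$ to $j$. In a nonzero term, each step up to the first index that is at least $j$ has length at most $b(j)$. Hence $Q_jZ^nQ_k=0$ if $nb(j)<j-k$.

Choose $\theta\in(t/s,1)$ and put $n_j=\lceil(1-\theta)j/b(j)\rceil$. For $k<\theta j$ we obtain
$$
\|Q_je^ZQ_k\|\le\sum_{n\ge n_j}\frac{\|Z\|^n}{n!}\le e^{\|Z\|}\frac{\|Z\|^{n_j}}{n_j!}.
$$
Since $n_j=o(j)$ and $n_j\log n_j/j\to\infty$, this bound decays faster than every exponential in $j$. For $k\ge\theta j$ we use the bound $e^{\|Z\|}$ and the inequality $s\theta>t$. Together these give
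$$
\sum_{j,k}e^{tj}\,\|Q_je^ZQ_k\|\,e^{-sk}<\infty,
$$
and (13) follows from (5).

Now $C^2=Be^ZB$. By (13), if $s>t\ge2$, then $\mathcal D(B^s)\subseteq\mathcal D(C^2)$ and $C^2$ maps $\mathcal D(B^s)$ into $\mathcal D(B^{t-2})$. Applying this $n$ times, with $s-t=1/n$ each time, gives $\mathcal D(B^{2n+1})\subseteq\mathcal D(C^{2n})$. By Heinz's inequality,
$$
\mathcal D(B^s)\subseteq\mathcal D\bigl(C^{2ns/(2n+1)}\bigr),\qquad 0\le s\le2n+1.
$$
As $n$ is arbitrary, (10) yields (12). The last assertion follows from Theorem 2.1. $\square$

To show that some loss is unavoidable, we allow the best possible stopping index and consider
$$
\omega_s(W,\delta)=\sup\Bigl\{\inf_n\|Lx-Lx_n^\delta\|:\ \|x\|_{E_s}\le1,\ \|x-x^\delta\|\le\delta\Bigr\}.
$$
The first lemma is a converse result of the kind found in [15]. The second says that a compact change cannot properly enlarge the scale of source sets.

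**Lemma 5.1.** *Let $\{E_s\}$ be admissible and let $s>1$. If $\omega_s(W,\delta)=O(\delta^{1-1/s})$ as $\delta\to0$, then $E_t\subseteq X_t(W)$ for $0<t<s$.*

*Proof.* Let $P_\lambda$ be the spectral projection of $A_W$ for $[1,\lambda)$, with $\lambda\ge2$. For $x\in\mathcal D(L)$ take $x^\delta=P_\lambda x$ and $\delta=\|x-P_\lambda x\|$. All the iterates lie in $R(P_\lambda)$. By (1), $\|W^{1/2}Lz\|=\|(A_W^2-I)^{1/2}z\|$, and so
$$
\|Lx-Lx_n^\delta\|\ge c\,\lambda\delta\qquad\text{for every }n. \tag{14}
$$
If $\|x\|_{E_s}\le1$, then $\delta\le c/\lambda$, so for large $\lambda$ the hypothesis gives $\lambda\delta\le c\,\delta^{1-1/s}$. Consequently
$$
\|x-P_\lambda x\|\le c\,\lambda^{-s}\|x\|_{E_s},\qquad x\in E_s.
$$
After enlarging $c$, this holds for all $\lambda\ge1$.

Let $Q_k$ be the projections in (5) for a generator of $\{E_s\}$, and let $Q_j'$ be those for $A_W$. We have shown that $\|Q_j'Q_k\|\le c\min(1,e^{s(k-j)})$. With $\eta=\min(t,s-t)$ it follows that
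$$
e^{tj}\|Q_j'x\|\le c\sum_ke^{-\eta|j-k|}\,e^{tk}\|Q_kx\|.
$$
Young's convolution inequality and (5) complete the proof. $\square$

**Lemma 5.2.** *If $W-I$ is compact and $X_t(I)\subseteq X_t(W)$ for some $t>1$, then $X_r(I)=X_r(W)$ for $0\le r<t$.*

*Proof.* For $-1\le r<0$, let $X_r(W)$ be the antidual of $X_{-r}(W)$ with respect to the inner product of $H_1$. For $|r|\le1$ the spaces do not depend on $W$. By Heinz's inequality, $X_r(I)\subseteq X_r(W)$ for $-1\le r\le t$. For $r\ge1$, the natural extension of $A_W^2$ is an isomorphism of $X_r(W)$ onto $X_{r-2}(W)$.

The operator $T=A_W^2-A_I^2$ from $X_1(I)$ to $X_{-1}(W)$ is given by the form $\langle(W-I)Lx,Lz\rangle$, so it is compact. By the inclusions above, it is also bounded from $X_t(I)$ to $X_{t-2}(W)$. An operator between two couples that is bounded at both endpoints and compact at one is compact between the real interpolation spaces [3]. Hence
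$$
T:X_r(I)\to X_{r-2}(W)\quad\text{is compact for }1<r<t.
$$

Suppose that $1<r<t$ and $X_{r-2}(I)=X_{r-2}(W)$. Then $A_W^2=A_I^2+T$ is a Fredholm operator of index zero from $X_r(I)$ to $X_{r-2}(W)$. It is injective, and therefore onto. Since it also maps $X_r(W)$ bijectively onto $X_{r-2}(W)$, we have $X_r(I)=X_r(W)$. The supposition holds when $r\le3$, and the lemma follows by induction in steps of two. $\square$

**Theorem 5.2.** *Let $\{E_s\}$ be admissible, with $X_s(I)\subseteq E_s$ for all $s$, and suppose that $X_r(I)\ne E_r$ for some $r>1$. If $W$ is a weight and $W-I$ is compact, then*
$$
\limsup_{\delta\to0}\frac{\omega_s(W,\delta)}{\delta^{1-1/s}}=\infty\qquad\text{for every }s>r.
$$

*Proof.* Suppose that the upper limit is finite for some $s>r$, and choose $t\in(r,s)$. Lemma 5.1 gives $X_t(I)\subseteq E_t\subseteq X_t(W)$ and $E_r\subseteq X_r(W)$. By Lemma 5.2, $X_r(W)=X_r(I)$. Hence $E_r=X_r(I)$, a contradiction. $\square$

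## 6. An illustration

We return to the example of [6]. Let $H_1=H_2=L^2(0,1)$, and let $Lx=x'$ on the Sobolev space $H^1=H^1(0,1)$. Then $L^*g=-g'$ on $H_0^1$, the operator $L^\dagger$ is compact, and the Sobolev spaces $E_s=H^s$ are admissible.

The space $X_s(I)$ consists of the functions whose cosine coefficients satisfy $\sum k^{2s}|a_k|^2<\infty$. It is contained in $H^s$, and equals $H^s$ for $s<3/2$, because $[L^2,H_0^1]_\theta=H^\theta$ for $\theta<1/2$ ([12], Chapter 1, §11).

For $x(t)=t$ we have $|a_k|\asymp k^{-2}$ for odd $k$, while $a_k=0$ for even $k\geq 2$. So $x\notin X_{3/2}(I)$, and $\|x-P_\lambda x\|\asymp\lambda^{-3/2}$. By (14), with $W=I$ and data $P_\lambda x$, every iterate has an error of at least $c\,\delta^{1/3}$. Boundary effects of this kind are well known for smoothing splines [16].

All the preceding theorems therefore apply. An arbitrarily small change of inner product gives the order $\delta^{1-1/s}$ on $H^s$ for every $s>1$. A compact change can give every smaller exponent, but it cannot give this order uniformly on the unit ball of $H^s$ for any $s>3/2$.

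In this example a weight satisfying (11) can be written down. The formula
$$
(U_uf)(t)=\frac{e^{u/2}}{1-t+te^u}\;f\!\left(\frac{te^u}{1-t+te^u}\right),\qquad u\in\mathbb R,
$$
defines a unitary group on $L^2(0,1)$. The domain of its skew-adjoint infinitesimal generator $\Gamma$ contains $H^1$, and there
$$
\Gamma f=pf'+\tfrac12p'f,\qquad p(t)=t(1-t).
$$
With Euler's constant $\gamma$ and a parameter $\kappa>0$, define the entire functions
$$
F(z)=z\exp\left(\gamma-\int_0^z\frac{1-e^{-u}}{u}\,du\right),\qquad w(\zeta)=F\bigl(\kappa(\tfrac14-\zeta^2)\bigr).
$$

**Theorem 6.1.** *The operator $W=w(\Gamma)$ is a weight with $\|W-I\|\le4e^{-\kappa/4}/\kappa$, and $X_s(W)=H^s(0,1)$ for all $s\ge0$.*

*Proof.* The standard expressions for the exponential integral give
$$
F(z)=\exp\left(-e^{-z}\int_0^\infty\frac{e^{-u}}{z+u}\,du\right),\qquad\operatorname{Re}z>0. \tag{15}
$$
Hence $\exp(-4e^{-\kappa/4}/\kappa)\le w\le1$ on the imaginary axis, which proves the first assertion.

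The only zeros of $w$ are simple zeros at $\pm\frac12$. Thus the functions
$$
v_1=w-1,\qquad v_2=(\tfrac14-\zeta^2)(w^{-1}-1)
$$
are entire, and by (15) they decay faster than every power of $|\zeta|$ in each vertical strip. Fourier inversion and a shift of contour show that $v_i(\zeta)=\int_{\mathbb R}\psi_i(u)e^{u\zeta}\,du$, where $\psi_i$ is continuous and decays faster than every exponential.

The group $U_u$ is strongly continuous on each $H^k$, so its norm there grows at most exponentially. Therefore the operators
$$
v_i(\Gamma)=\int_{\mathbb R}\psi_i(u)U_u\,du,\qquad i=1,2,
$$
are bounded on every $H^k$. We claim that
$$
W(H^k)=H^k\cap H_0^1,\qquad k=1,2,\dots. \tag{16}
$$

For $f\in H^k$ we have $(U_uf)(0)=e^{u/2}f(0)$ and $(U_uf)(1)=e^{-u/2}f(1)$. Consequently
$$
(Wf)(0)=w(\tfrac12)f(0)=0,\qquad (Wf)(1)=w(-\tfrac12)f(1)=0,
$$
which is one inclusion.

For the other, note that division by $p$ maps $H^k\cap H_0^1$ into $H^{k-1}$. This follows from $g(t)/t=\int_0^1g'(\theta t)\,d\theta$, Minkowski's inequality, and the analogous formula at $t=1$. Given $g\in H^k\cap H_0^1$, let $q\in H^{k+1}\cap H_0^1$ solve $-q''=g/p$, and put $h=q/p\in H^k$. Then $\Gamma h=q'-\frac12p'h\in H^1$, so $h\in\mathcal D(\Gamma^2)$. Using $p''=-2$ and $(p')^2=1-4p$, we find
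$$
\Gamma^2h=pq''+ph+\tfrac14(p')^2h=-g+\tfrac14h.
$$
Thus $g=(\frac14-\Gamma^2)h$, and $W^{-1}g=g+v_2(\Gamma)h\in H^k$. This proves (16).

The equation $z=\widetilde L_Wf$ means that $z\in H^1$, $Wz'\in H_0^1$, and
$$
z-(Wz')'=f. \tag{17}
$$
Let $k\ge0$. By (16), every $z\in H^{k+2}$ satisfies these conditions with some $f\in H^k$. Conversely, suppose that $f\in H^k$ and that $z=\widetilde L_Wf$ lies in $H^j$ for some $j\le k$. Then $Wz'\in H^{j+1}\cap H_0^1$ by (17), so $z\in H^{j+2}$ by (16). By induction, $z\in H^{k+2}$.

Hence $\widetilde L_W$ maps $H^k$ onto $H^{k+2}$. It follows that $X_{2n}(W)=H^{2n}$ for every $n$, and interpolation gives the other indices. $\square$

With this weight, each step of (2) solves (17) in place of the Neumann problem of [6]. The operator is again the same at every step, but its domain is now the whole of $H^2$, with no boundary condition on the correction.

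The gain is asymptotic, and the constants in the norm equivalences deteriorate quickly. Indeed, let $\|x\|_{H^k}^2=\sum_{j\le k}\|x^{(j)}\|^2$. No weight can satisfy $\|A_W^kx\|\le a^k\|x\|_{H^k}$ for a fixed $a$ and all $k\geq1$ and $x\in H^k$. Otherwise every polynomial would lie in the spectral subspace of $A_W$ for $[1,a]$, and $A_W$ would be bounded. We have not studied the best constants or the discretization of the nonlocal equation (17).
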